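# Importance Sampling with Bounded Relative Error for Event Timing Models with Mean-Field Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper constructs an importance sampling estimator of the probability that at least $m$ of $n$ interacting components experience an event by a fixed horizon. Each intensity is a function, with controlled first and second derivatives, of a weighted sum of contributions from the other components. The weights have bounded row and column sums. The components may be heterogeneous, non-Markovian and self-exciting. If $D\in[1,n]$ measures the sum of the squared weights, the relative second moment is at most $e^{O(D)}$, with no large deviations hypothesis. For weights of order $1/n$, the relative error is therefore bounded. Given access to the components in isolation, a fixed relative precision costs $(en/D)^{O(D)}\mathrm{poly}(n)$ operations. Under the gap exponential time hypothesis, this exponent has the optimal worst-case order once $D$ exceeds a constant.

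## 1 Introduction

This paper develops an importance sampling (IS) scheme for the tail of the event count in a large system of interacting components. The leading example is a credit portfolio in which firms have different default rates and each default raises the rates of the survivors. Cascading failures and epidemics pose the same problem. One seeks the probability $y_n$ that at least $m$ of the $n$ components are hit by time $T$. This probability is often exponentially small in $n$, which puts it out of reach of plain Monte Carlo.

Giesecke & Shkolnik (2011) propose to add a constant to the total event intensity. Their main result, Theorem 5.2, states that the resulting estimator is asymptotically optimal under two hypotheses. The $m$th event time must satisfy a Gärtner-Ellis condition, and a functional of the intensities at the event times must concentrate superexponentially under the importance measure. The conclusion allows the relative error to grow at any subexponential rate. The hypotheses also exclude very simple models. We show that for two groups of independent components, every scheme that multiplies all intensities by a common process can have exponentially large relative error.

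We replace these hypotheses by bounds on the model coefficients, and we strengthen the conclusion. The intensity of component $i$ is a smooth function of a sum of contributions from the other components. The contribution of $j$ is at most $a_{ij}$, and the matrix $(a_{ij})$ has bounded row and column sums. Let $D\in[1,n]$ be the sum of the $a_{ij}^2$, normalized as in (3) below. Our main result, Theorem 5.3, gives an unbiased estimator with
$$\mathbb E(Y_n^2)\le e^{cD}y_n^2$$
for every $n$ and $m$. For mean-field weights of order $1/n$, the relative error is bounded. If $y_n$ decays exponentially, the estimator is asymptotically optimal whenever $D=o(n)$, which includes regular networks of diverging degree. The system need not have a limit as $n\to\infty$, and the most likely path to the rare event need not be unique or nondegenerate.

We also determine the cost of the problem. Suppose that single components can be sampled in isolation and that time integrals can be evaluated. Theorem 6.1 then attains any fixed relative precision with $(en/D)^{O(D)}\mathrm{poly}(n)$ operations. Theorem 7.1 shows, under the gap exponential time hypothesis and for $D$ above a constant, that no algorithm improves the order of this exponent in the worst case.

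The results have three limitations. First, our hypotheses do not contain those of Giesecke & Shkolnik (2011), who impose no structure on the intensities. Second, a systematic factor of order one is treated by conditioning. In its presence we obtain the smallest second moment, up to a factor $e^{cD}$, for any prescribed sampling law of the factor, but we do not design that law. Third, the constants are large, and we make no claim about numerical performance.

Section 2 states the model, and Section 3 explains why a common twist is insufficient. Section 4 constructs the importance measure and Section 5 bounds its error. Sections 6 and 7 give the upper and lower bounds on the cost. Section 8 treats a jump-diffusion default model, and Section 9 concludes. The Appendix contains the proofs.

### 1.1 Related literature

Earlier guarantees for this problem are on the logarithmic scale. Bassamboo & Jain (2006) treat doubly-stochastic models. Deng, Giesecke & Lai (2012) prove logarithmic efficiency of a resampling scheme under technical conditions. Djehiche, Hult & Nyquist (2016) use subsolutions of a Hamilton-Jacobi equation for a Markovian contagion model. They obtain asymptotic optimality for homogeneous portfolios, and observe that the intensity shift is not a gradient field when the groups have different rates. Their model with unequal rates satisfies our assumption.

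Spiliopoulos & Sowers (2015) establish large deviations principles for pools with contagion. Bezemek & Heldman (2022) study IS for weakly interacting diffusions, given a sufficiently regular subsolution. Guyader & Touchette (2020) characterize when a given change of measure is asymptotically efficient. The use of mixtures of twists goes back to Sadowsky & Bucklew (1990).

Our method draws on the mean-field approximation of Gibbs measures; see Chatterjee & Dembo (2016), Eldan (2018) and Austin (2019). The condition $D=o(n)$ is that of Basak & Mukherjee (2017). Jain, Koehler & Risteski (2019) show that it is also the threshold, under the gap exponential time hypothesis, for approximating an Ising free energy to within $o(n)$ in subexponential time.

The closest work in method is Koehler, Lee & Risteski (2022), who approximate the partition functions of nearly low-rank Ising models. From them we take the ideas of placing a grid on the leading eigenspace and of finding a tilt as a stationary point of a nonconvex functional. Their analysis uses a quadratic energy on the hypercube. A point process likelihood is not quadratic, its state space is continuous, and here it is restricted to a rare event. We handle these features with a decoupling inequality for measures conditioned on the event count. Decoupling by random partitions is classical (de la Peña & Giné (1999)), as is the iteration of Frank & Wolfe (1956) that we use to find the tilts.

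## 2 Event timing and importance sampling

Let $\tau^1,\dots,\tau^n$ be almost surely distinct event times under a probability measure $\mathbb P$. Put $N^i_t=\mathbb 1(\tau^i\le t)$ and $C_t=\sum_iN^i_t$. For a horizon $T>0$ and a threshold $m\in\{1,\dots,n\}$, define
$$\xi_n=\{C_T\ge m\},\qquad y_n=\mathbb P(\xi_n).$$
An unbiased estimator $Y_n$ of $y_n$ has relative error $\varsigma_n=(\mathbb E(Y_n^2)/y_n^2-1)^{1/2}$. Suppose $y_n\to0$. The estimator is *asymptotically optimal* if $\log\mathbb E(Y_n^2)/\log y_n\to2$. It has *bounded relative error* if $\sup_n\varsigma_n<\infty$, which is stronger.

Each component carries a mark $\omega_i$ in a Polish space. The marks are independent and known at time $0$. A mark may be, for example, the whole path of an idiosyncratic risk factor. In the filtration generated by the marks and $N$, the intensity of $N^i$ on $[0,T]$ is
$$p^i(t)=f_i\big(t,\omega_i,U^i(t)\big)\mathbb 1(t\le\tau^i),\qquad U^i(t)=\sum_{j\ne i}k_{ij}(t,\omega_i,\omega_j,\tau^j\wedge t).\tag{1}$$
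The functions $f_i$ and $k_{ij}$ are measurable, and $k_{ij}$ takes values in $\mathbb R^r$. We set $k_{ii}=0$ and $a_{ii}=0$.

**Assumption 2.1.** *There is a constant $L\ge\max(1,T)$ with the following properties.*

*(i) We have $|k_{ij}|\le a_{ij}$, where every row sum and every column sum of $(a_{ij})$ is at most $L$.*

*(ii) There is a closed convex set $\mathcal U_i$ containing $0$ and all sums $\sum_jk_{ij}(t,\omega_i,\omega_j,s_j)$ with $s_j\le t$. On $\mathcal U_i$, the function $f_i(t,\omega,\cdot)$ is strictly positive and twice continuously differentiable, with*
$$|\nabla f_i|\le L\min(1,f_i),\qquad \|\nabla^2f_i\|\le L\min(1,f_i).\tag{2}$$
*Moreover, $\int_0^Tf_i(t,\omega,0)\,dt<\infty$ for every $\omega$.*

The assumption covers additive contagion with a baseline rate bounded below, and multiplicative contagion with a baseline rate bounded above. No regularity in time or in the marks is required. We measure the interaction by
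$$D=\max\Big(1,\;L^{-2}\sum_{i,j}a_{ij}^2\Big)\in[1,n].\tag{3}$$
If $a_{ij}\le L/n$, then $D=1$. On a regular network of degree $k$ with weights $L/k$, we have $D=n/k$.

The letter $c$ denotes a positive constant that may change from line to line. It depends only on $L$ and on tuning constants that are themselves chosen as functions of $L$.

## 3 Conventional intensity twisting

Let $S_m$ be the $m$th event time. Giesecke & Shkolnik (2011) consider importance measures, equivalent to $\mathbb P$, under which the intensities before $S_m$ are $\lambda(t)p^i(t)$ for a single positive process $\lambda$. We call such a measure a *common twist*. Their main theorem concerns $\lambda=1+\beta n/\sum_ip^i$.

A common twist changes the times of the events but not the rule that selects the next component. In a heterogeneous system, the rare event changes both.

**Proposition 3.1.** *Let $n$ be a multiple of $40$. Let the $\tau^i$ be independent and exponential, half with rate $1$ and half with rate $2$. Take $T=\log2$ and $m=33n/40$. There is a $b>0$ such that, for all large $n$, the IS estimator under every common twist satisfies $\mathbb E(Y_n^2)\ge e^{bn}y_n^2$. No common twist is asymptotically optimal for this model.*

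## 4 Stratified twisting

We divide the rare event into strata and give each stratum its own twist, which is specific to each component.

### 4.1 Radon-Nikodym derivative

The outcome of component $j$ is $x_j=(\omega_j,\tau^j)$, where $\tau^j$ is recorded as $\infty$ if it exceeds $T$. Let $E_j$ be the set of outcomes, and put $d(x_j)=\mathbb 1(\tau^j\le T)$. Let $R_j$ be the law of $x_j$ when the component runs in isolation with intensity $f_j(t,\omega_j,0)$, and let $R=\bigotimes_jR_j$. Both values of $d$ have positive probability under $R_j$.

In the Hilbert space $\mathcal H=\mathbb R^r\oplus L^2([0,T];\mathbb R^r)$, define
$$K_{ij}(x_i,x_j)=\Big(d(x_i)\,k_{ij}(\tau^i,\omega_i,\omega_j,\tau^j\wedge\tau^i),\ \ t\mapsto k_{ij}(t,\omega_i,\omega_j,\tau^j\wedge t)\Big).$$
For $(u_0,u)\in\mathcal H$ with values in $\mathcal U_i$, define
$$G_i\big(x_i,(u_0,u)\big)=d(x_i)\log\frac{f_i(\tau^i,\omega_i,u_0)}{f_i(\tau^i,\omega_i,0)}-\int_0^{\tau^i\wedge T}\big(f_i(t,\omega_i,u(t))-f_i(t,\omega_i,0)\big)dt.$$
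Terms multiplied by $d(x_i)=0$ are read as zero.

A *profile* $q=(q_1,\dots,q_n)$ is a vector of probability measures on the $E_j$. We identify $x=(x_1,\dots,x_n)$ with the profile of its point masses. Write $|q-q'|^2=\sum_j\|q_j-q_j'\|_1^2$, and write $\langle v,q\rangle=\sum_jq_j(v_j)$ for a vector $v$ of bounded functions. Put
$$u_i(q)(x_i)=\sum_j\int K_{ij}(x_i,x_j)\,q_j(dx_j),\qquad F(q)=\sum_i\int G_i\big(x_i,u_i(q)(x_i)\big)q_i(dx_i).$$
The likelihood formula for point processes (Jacod (1975)) states that
$$\frac{d\mathbb P}{dR}(x)=e^{F(x)}.\tag{4}$$
The derivative of $F$ at $q$ in the direction $q'-q$ is $\langle F'(q),q'-q\rangle$, where
$$F_j'(q)(x_j)=G_j\big(x_j,u_j(q)(x_j)\big)+\sum_i\int\big\langle\nabla G_i\big(x_i,u_i(q)(x_i)\big),K_{ij}(x_i,x_j)\big\rangle q_i(dx_i).\tag{5}$$

### 4.2 Strata

Let $\rho_j=\frac12R_j(\cdot\mid d=0)+\frac12R_j(\cdot\mid d=1)$, and let $\mathcal G=\bigoplus_iL^2(\rho_i;\mathcal H)$. The effect of component $j$ on the system is the vector
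$$\kappa_j(x_j)=\big(K_{ij}(\cdot,x_j)\big)_{i\le n}\in\mathcal G.$$
Thus $u(q)=\sum_j\int\kappa_j\,dq_j$, and $\|u(q)\|\le L\sqrt{(1+L)n}$.

**Lemma 4.1.** *For all profiles $q,q'$ and all $g\in\mathcal G$, we have $|F(q)|\le cn$, $|F_j'(q)|\le c$, and*
$$\sum_j\|F_j'(q)-F_j'(q')\|_\infty^2\le c|q-q'|^2,\qquad\|u(q)-u(q')\|\le c|q-q'|,\tag{6}$$
$$\sum_j\sup\|\kappa_j\|^2\le cD,\qquad\sum_j\sup\langle g,\kappa_j\rangle^2\le c\|g\|^2.\tag{7}$$

By (7), the operator $\Gamma=\sum_j\int\kappa_j\otimes\kappa_j\,d\rho_j$ has trace at most $cD$. Fix $\varepsilon>0$, and let $\Pi$ be the projection onto the span of the eigenvectors of $\Gamma$ with eigenvalue above $\varepsilon$. Its rank $r_0$ is at most $cD/\varepsilon$.

Identify the range of $\Pi$ with $\mathbb R^{r_0}$, and let $z(x)$ be the point of $\mathbb Z^{r_0}$ nearest to $\Pi u(x)$, with ties broken by a fixed rule. It belongs to the set $\mathcal Z$ of lattice points of norm at most $L\sqrt{(1+L)n}+\sqrt{r_0}/2$. The strata
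$$\{C_T=\ell,\ z(x)=z\},\qquad m\le\ell\le n,\quad z\in\mathcal Z,$$
partition $\xi_n$.

### 4.3 The measure change

For bounded functions $v=(v_1,\dots,v_n)$, define the *tilt at level $\ell$* by
$$\nu^{\ell,v}(dx)\propto e^{\langle v,x\rangle}\,\mathbb 1(C_T=\ell)\,R(dx).$$
Under a tilt, the $d(x_j)$ are independent Bernoulli variables conditioned on their sum. Given these indicators, the $x_j$ are independent, with laws proportional to $e^{v_j}R_j(\cdot\mid d)$.

Fix $A\ge1$ and $\gamma\in(0,1)$. For the stratum $(\ell,z)$, consider the penalized functional
$$F_z(q)=F(q)-A\|\Pi u(q)-z\|^2,\qquad F_{z,j}'(q)=F_j'(q)-2A\langle\Pi u(q)-z,\kappa_j(\cdot)\rangle.$$
Initialize $\tilde q$ to the marginals of $\nu^{\ell,0}$, and repeat the following steps.

(1) Set $v=F_z'(\tilde q)$, and compute the marginals $q$ of $\nu^{\ell,v}$.

(2) If $|q-\tilde q|\le1$, return $\nu_{\ell,z}=\nu^{\ell,v}$. Otherwise replace $\tilde q$ by $(1-\gamma)\tilde q+\gamma q$.

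**Proposition 4.2.** *If $\gamma$ is small enough in terms of $L$ and $A$, the loop stops after at most $cn$ passes.*

The loop finds only an approximate stationary point. No global optimization will be needed.

It remains to weight the strata. Let $\nu$ be a tilt with marginals $q$. Let $q_j^*$ be the law that gives $d$ the same distribution as $q_j$ does, and whose conditional laws given $d$ are proportional to $e^{F_j'(q)}R_j(\cdot\mid d)$. With $\mathrm{KL}$ denoting relative entropy, put
$$\Phi(\nu)=F(q)-\mathrm{KL}(\nu\|R),\qquad\Delta(\nu)=\sum_j\mathrm{KL}(q_j\|q_j^*).$$
For a constant $\eta>0$, define
$$w_{\ell,z}=\exp\big(\Phi(\nu_{\ell,z})+\eta\Delta(\nu_{\ell,z})-\|\Pi u(q)-z\|^2\big),\qquad w=\sum_{\ell,z}w_{\ell,z},\tag{8}$$
where $q$ denotes the marginals of $\nu_{\ell,z}$.

The importance measure is $\mathbb Q=\sum_{\ell,z}(w_{\ell,z}/w)\,\nu_{\ell,z}$. A trial draws $(\ell,z)$ with probability $w_{\ell,z}/w$, draws $x$ from $\nu_{\ell,z}$, and returns
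$$Y_n=\frac{w}{w_{\ell,z}}\,\frac{d\mathbb P}{d\nu_{\ell,z}}(x)\,\mathbb 1\big(z(x)=z\big),\tag{9}$$
where the derivative is taken on $\{C_T=\ell\}$. The usual IS estimator $\mathbb 1(\xi_n)\,d\mathbb P/d\mathbb Q$ equals $\mathbb E(Y_n\mid x)$. We work with (9) because it avoids a sum over the strata.

## 5 Bounded relative error

The analysis has two parts. The first shows that a weight never greatly exceeds the probability near its stratum.

**Lemma 5.1.** *There are $\eta,c>0$, depending only on $L$, such that for every tilt $\nu$ at level $\ell$ with marginals $q$, every $\varepsilon>0$ and every $z\in\mathbb R^{r_0}$,*
$$\exp\big(\Phi(\nu)+\eta\Delta(\nu)-\|\Pi u(q)-z\|^2\big)\le e^{cD}\int_{\{C_T=\ell\}}e^{-\|\Pi u(x)-z\|^2/3}\,d\mathbb P.$$

The second controls the error made by linearizing the log-likelihood at $q$. Define
$$\mathrm{Rem}=F(x)-F(q)-\langle F'(q),x-q\rangle,\qquad V=u(x)-u(q).$$

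**Lemma 5.2.** *For every $\eta>0$ there are $A\ge1$ and $\varepsilon,c>0$, depending only on $L$ and $\eta$, such that every tilt $\nu$ with marginals $q$ satisfies*
$$\mathbb E_\nu\exp\big(4\,\mathrm{Rem}-4A\|\Pi V\|^2\big)\le\exp\big(cD+4\eta\Delta(\nu)\big).$$

Thus the linearization can fail only in the directions selected by $\Pi$, and the strata control those directions. The term $\Delta$ is needed because the penalty can produce tilts with very large densities. Lemma 5.2 loses $\eta\Delta$ for such a tilt, and Lemma 5.1 shows that this loss is affordable.

We fix $\eta$ by Lemma 5.1, then $A$ and $\varepsilon$ by Lemma 5.2, and then $\gamma$ by Proposition 4.2.

**Theorem 5.3.** *Suppose Assumption 2.1 holds. For all $n$ and all $1\le m\le n$, the estimator (9) is unbiased and*
$$\mathbb E(Y_n^2)\le e^{cD}y_n^2,\tag{10}$$
*where $c$ depends only on $L$. The same holds for $\mathbb 1(\xi_n)\,d\mathbb P/d\mathbb Q$. Along any sequence of models with a common $L$, these estimators have bounded relative error if $D$ is bounded. They are asymptotically optimal if $D=o(\log(1/y_n))$.*

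Because (10) is uniform over models, it can be applied conditionally on a systematic factor.

**Corollary 5.4.** *Let $X$ be a random element known at time $0$. Suppose that, given $X$, the model satisfies Assumption 2.1 with nonrandom $L$ and $(a_{ij})$. Let $\mathbb Q_X$ be any law that dominates the law $\mathbb P_X$ of $X$. Draw $X$ from $\mathbb Q_X$, generate (9) for the conditional model, and multiply by $d\mathbb P_X/d\mathbb Q_X$. The result is unbiased. Its second moment is at most $e^{cD}$ times that of any IS estimator whose importance measure gives $X$ the law $\mathbb Q_X$.*

A common twist does not change the law of $X$. With $\mathbb Q_X=\mathbb P_X$, our second moment is therefore at most $e^{cD}$ times that of the best common twist. By Proposition 3.1, it can be exponentially smaller.

## 6 IS algorithm

The construction involves integrals over the spaces $E_j$, which may be path spaces. We remove them by sampling each component in isolation.

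We charge unit cost for real and $\mathbb R^r$-valued arithmetic, elementary functions, rounding, and uniform random numbers. We also charge unit cost for each of the following:

- evaluating $f_i$, $\nabla f_i$ or $k_{ij}$, or a one-dimensional time integral of an expression in these functions;
- evaluating $R_j(d=1)$, or drawing from $R_j(\cdot\mid d)$.

Diagonalizing a symmetric matrix is charged polynomial cost. No transform of the event count or of an event time of the interacting system is used.

For integers $M$ and $I$, the algorithm is as follows.

(1) For each $j$ and each $d\in\{0,1\}$, draw $M$ independent outcomes from $R_j(\cdot\mid d)$. Let $\hat R_j$ give each of them mass $R_j(d)/M$.

(2) Carry out the construction of Section 4 with $\hat R=\bigotimes_j\hat R_j$ in place of $R$ and $e^F\hat R$ in place of $\mathbb P$.

(3) Return the average $\bar Y_n$ of $I$ independent trials (9).

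**Theorem 6.1.** *Suppose Assumption 2.1 holds, and let $\delta\in(0,1)$. For suitable $M=O(n/\delta^2)$ and $I=O(e^{cD}/\delta^2)$, the estimator $\bar Y_n$ is unbiased for $y_n$ and has relative error at most $\delta$. The number of operations is at most*
$$c\,(n/\delta)^{c_0}(en/D)^{cD},$$
*where $c_0$ is an absolute constant and $c$ depends only on $L$.*

The cost is polynomial in $n$ when $D$ is bounded, and it is $e^{o(n)}$ when $D=o(n)$.

## 7 The optimal cost

We use the randomized gap exponential time hypothesis (Gap-ETH) of Dinur (2016) and Manurangsi & Raghavendra (2017), in the bounded-occurrence form stated by Manurangsi (2020). It asserts that there are $\delta_0,\gamma_0,\Delta_0>0$ with the following property. Consider 3-CNF formulas with $k$ clauses, in which each variable occurs at most $\Delta_0$ times. No randomized algorithm with running time $O(2^{\gamma_0k})$ distinguishes, with probability $2/3$, the satisfiable formulas from those in which every assignment violates at least $\delta_0k$ clauses.

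In the next result, a model is presented by programs that evaluate its coefficients.

**Theorem 7.1.** *Assume Gap-ETH. Fix $\mu\in(0,1)$ and let $m=\lceil\mu n\rceil$. There are constants $L,D_0,c_*>0$ with the following property. Let $\bar D_n$ be integers, computable in time $O(n)$, such that $D_0\le\bar D_n\le n$ and $\bar D_{n+1}\le2\bar D_n$ for large $n$. Then no randomized algorithm with running time*
$$O\big((en/\bar D_n)^{c_*\bar D_n}\big)$$
*approximates $y_n$ within a factor of $2$, with probability $2/3$, for all models that satisfy Assumption 2.1 with constant $L$ and $D\le\bar D_n$.*

The hard models have Bernoulli marks and rates that are constant in time, so the unit-cost operations of Section 6 are elementary for them.

Now let $\bar D_n$ be any fixed positive fraction of $n$. Averaging and Chebyshev's inequality show that, under Gap-ETH, no unbiased scheme has both subexponential cost and subexponential relative error on this class. In this sense the condition $D=o(n)$ is sharp.

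## 8 A correlated default model

Consider the intensities $p^i=(b_iX+\lambda^i)(1-N^i)$, where
$$d\lambda^i_t=\theta_i(\bar\lambda_i-\lambda^i_t)\,dt+\sigma_i\sqrt{\lambda^i_t}\,dW^i_t+\sum_{j\ne i}a_{ij}\,dN^j_t.\tag{11}$$
All parameters are nonnegative, and the $W^i$ are independent Brownian motions. The systematic factor $X$ is a nonnegative continuous process. It is independent of the $W^i$ and of the exponential clocks that trigger the defaults, so its path may be treated as known at time $0$.

The test model of Giesecke & Shkolnik (2011) is of this form, with $a_{ij}\le10/n$. They do not verify the hypotheses of their theorem for it.

Let $B_i$ solve $B_i'=1-\theta_iB_i-\frac12\sigma_i^2B_i^2$ with $B_i(0)=0$.

**Proposition 8.1.** *Suppose that $T$, $\theta_i$, $\sigma_i$, $1/\lambda_0^i$ and the row and column sums of $(a_{ij})$ are at most $L_0$. Given $X$, the default times on $[0,T]$ have the law of the model (1) without marks, where*
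$$f_i(t,u)=b_iX_t+\lambda_0^iB_i'(t)+\theta_i\bar\lambda_iB_i(t)+u,\qquad k_{ij}(t,s)=a_{ij}B_i'(t-s)\mathbb 1(s<t).$$
*Assumption 2.1 holds with a constant $L$ that depends only on $L_0$.*

For weights of order $1/n$, we can therefore estimate $\mathbb P(\xi_n\mid X)$ with bounded relative error at polynomial cost, uniformly over factor paths and thresholds. Corollary 5.4 applies to the unconditional probability.

## 9 Conclusion

For event timing models with smooth mean-field interaction, a mixture of component-specific twists estimates the tail of the event count with bounded relative error. On general networks with bounded row and column sums, one parameter $D$ controls both the error and the cost. Under Gap-ETH, and for $D$ above a constant, the exponent of the cost has the right worst-case order. It remains open to obtain practical constants and to design the sampling law of a general systematic factor.

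## A Proofs

We use Pinsker's inequality $\|\pi-\pi'\|_1^2\le2\,\mathrm{KL}(\pi\|\pi')$ and the variational formula $\mathrm{KL}(\pi\|\pi')=\sup_h\{\pi(h)-\log\pi'(e^h)\}$ over bounded $h$.

The proofs for Sections 4 and 5 use only two properties of $R$: it is a product measure, and every $d(x_j)$ is nondegenerate. They do not use that $e^FR$ has total mass one.

**Proof of Proposition 3.1.** Let $B$ be the event that at least $0.37n$ of the first $m$ events come from the slow group. At time $t=-\log0.27$, the slow group has mean count $0.365n$. The total mean count is $0.82855n$, which exceeds $m=0.825n$. By Hoeffding's inequality, $\mathbb P(B)$ is exponentially small.

Under a common twist $\mathbb Q$, the next component is selected with probability $p^i/\sum_jp^j$. This depends only on the set of survivors, so $\mathbb Q(B)=\mathbb P(B)$.

Let $\tilde{\mathbb P}$ have density proportional to $3^{C_T}$ with respect to $\mathbb P$. It changes the event probabilities from $(1/2,3/4)$ to $(3/4,9/10)$. The mean of $C_T$ becomes $m$, and the mean count of the fast group becomes $0.45n$. On $\xi_n\setminus B$, the fast group has at least $0.455n$ events by time $T$. Hence $\tilde{\mathbb P}(\xi_n\setminus B)$ is exponentially small. Moreover,
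$$\mathbb P(B^c\mid\xi_n)\le\frac{3^{\sqrt n}\,\tilde{\mathbb P}(\xi_n\setminus B)}{\tilde{\mathbb P}(m\le C_T\le m+\sqrt n)}\to0,$$
because the central limit theorem bounds the denominator from below.

The Cauchy-Schwarz inequality gives $\mathbb E_{\mathbb Q}(Y_n^2)\ge\mathbb P(\xi_n\cap B)^2/\mathbb Q(B)$, which proves the bound. Since $y_n\ge2^{-n}$, asymptotic optimality fails. □

**Proof of Lemma 4.1.** We have $\|K_{ij}\|\le ca_{ij}$. By (2), the first two derivatives of $f_i$ and of $\log f_i$ are bounded by $c$. Hence $\nabla G_i(x_i,\cdot)$ is bounded by $c$ and is $c$-Lipschitz on its convex domain. This domain contains $0$ and every $u_i(q)(x_i)$. Since $G_i(x_i,0)=0$, the row and column bounds give $|F|\le cn$ and $|F_j'|\le c$.

Let $a=(a_{ij})$. By the Schur test, its operator norm is at most $L$. Put $e_j=\|q_j-q_j'\|_1$. Then $\sup\|u_i(q)-u_i(q')\|\le c(ae)_i$, and (5) gives
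$$\|F_j'(q)-F_j'(q')\|_\infty\le c\,(ae+a^\top e+a^\top ae)_j.$$
This proves (6). The bounds $\|\kappa_j\|^2\le c\sum_ia_{ij}^2$ and $|\langle g,\kappa_j\rangle|\le c\sum_ia_{ij}\|g_i\|$ prove (7). □

The next lemma uses two facts about independent nondegenerate Bernoulli variables.

- The conditional expectation of a nondecreasing function of the variables, given their sum, is nondecreasing in the sum (Efron (1965)).
- Given their sum, the variables are negatively associated (Joag-Dev & Proschan (1983)). In particular, $\mathbb E\prod_i\psi_i(d_i)\le\prod_i\mathbb E\psi_i(d_i)$ under the conditional law, if the $\psi_i\ge0$ are all nondecreasing or all nonincreasing.

**Lemma A.1.** *Let $\nu$ be a tilt with marginals $q$, and let $J\subset\{1,\dots,n\}$. For $i\notin J$, let $\varphi_i$ be a bounded function on $E_i$ that may depend measurably on $x_J=(x_j)_{j\in J}$. Then*
$$\mathbb E_\nu\exp\sum_{i\notin J}\Big(\varphi_i(x_i)-\tfrac12\log q_i(e^{2\varphi_i})\Big)\le4.\tag{12}$$
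*If $J$ is empty, the bound is $1$.*

**Proof.** Let $S=\sum_{j\in J}d(x_j)$. Given $x_J$, the remaining coordinates follow a tilt at level $\ell-S$. Fix a value of $x_J$ with $S=k$, and freeze the corresponding functions $\varphi_i$. Put $\psi_i(d)=\mathbb E_\nu(e^{2\varphi_i(x_i)}\mid d(x_i)=d)$, defined through the conditional laws of the tilt. Split the complement of $J$ into a set $I_+$ on which $\psi_i$ is nondecreasing and a set $I_-$ on which it is decreasing. Define
$$M_\pm(k')=\mathbb E_\nu\Big(\prod_{i\in I_\pm}\psi_i(d(x_i))\,\Big|\,S=k'\Big).$$
By the first fact, $M_+$ is nonincreasing and $M_-$ is nondecreasing. By the second,
$$M_+(k)\,\nu(S\le k)\le\mathbb E_\nu M_+(S)\le\prod_{i\in I_+}q_i(e^{2\varphi_i}).$$
The same bound holds for $M_-(k)\,\nu(S\ge k)$, with $I_-$ in place of $I_+$. By the Cauchy-Schwarz inequality, the conditional expectation given $x_J$ of the exponential in (12) is at most
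$$\big(\nu(S\le k)\,\nu(S\ge k)\big)^{-1/2}.$$
This equals $1$ if $J$ is empty. In general, represent $k$ as the quantile of $S$ at a uniform variable $t$. The two probabilities are then at least $t$ and $1-t$. Finally, $\int_0^1(t(1-t))^{-1/2}dt<4$. □

The case of empty $J$ has three consequences. For bounded functions $h_j$, and for any law $\pi$ with marginals $\pi_j$,
$$\mathbb E_\nu e^{\langle h,x-q\rangle}\le\exp\sum_j\|h_j\|_\infty^2,\tag{13}$$
$$\mathrm{Var}_\nu\langle h,x\rangle\le2\sum_j\mathrm{Var}_{q_j}(h_j),\tag{14}$$
$$\sum_j\mathrm{KL}(\pi_j\|q_j)\le2\,\mathrm{KL}(\pi\|\nu).\tag{15}$$
Inequality (13) follows from Hoeffding's lemma. For (14), take $\varphi_j=th_j$ and expand to second order at $t=0$. For (15), the variational formula gives
$$\sum_j\big(\pi_j(\varphi_j)-\tfrac12\log q_j(e^{2\varphi_j})\big)\le\mathrm{KL}(\pi\|\nu),$$
and we maximize over the $\varphi_j$.

**Proof of Proposition 4.2.** By (6) and (7),
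$$\sum_j\|F_{z,j}'(q)-F_{z,j}'(q')\|_\infty^2\le c|q-q'|^2.\tag{16}$$
Integrating along a segment shows that $F_z(q')$ differs from its linearization at $q$ by at most $c|q-q'|^2$. Also $|F_z|\le cn$.

For the analysis, we track a joint law $\pi$ with marginals $\tilde q$. It starts at $\nu^{\ell,0}$, and each pass replaces it by $\pi'=(1-\gamma)\pi+\gamma\nu$, where $\nu=\nu^{\ell,v}$. Put
$$\Psi(\pi)=F_z(\tilde q)-\mathrm{KL}(\pi\|\nu^{\ell,0}).$$
For fixed $v$, the quantity $\mathbb E_\pi\langle v,x\rangle-\mathrm{KL}(\pi\|\nu^{\ell,0})$ equals a constant minus $\mathrm{KL}(\pi\|\nu)$. By convexity, $\mathrm{KL}(\pi'\|\nu)\le(1-\gamma)\mathrm{KL}(\pi\|\nu)$. Using (15) and Pinsker's inequality,
$$\Psi(\pi')-\Psi(\pi)\ge\gamma\,\mathrm{KL}(\pi\|\nu)-c\gamma^2|q-\tilde q|^2\ge(\gamma/4-c\gamma^2)|q-\tilde q|^2.$$
For small $\gamma$, every pass that does not stop increases $\Psi$ by at least $\gamma/8$. Since $\Psi$ starts above $-cn$ and never exceeds $cn$, the claim follows. □

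We now prepare for Lemmas 5.1 and 5.2. Fix a tilt $\nu$ with marginals $q$. Put
$$\zeta_j=\kappa_j(x_j)-q_j(\kappa_j),\qquad V^J=\sum_{j\in J}\zeta_j.$$
The $i$th entry $V_i^J$ of $V^J$ is an everywhere defined function on $E_i$. It is bounded by $c$, and it does not depend on the sampled coordinate $x_i$, because $K_{ii}=0$.

Besides the norm of $\mathcal G$, we use the seminorm $\|V\|_q^2=\sum_iq_i(\|V_i\|^2)$. In both, $\sum_j\|\zeta_j\|^2\le cD$. Applying (14) in an orthonormal basis gives
$$\mathbb E_\nu\|V\|^2+\mathbb E_\nu\|V\|_q^2\le cD.\tag{17}$$

Let $\mathsf E$ denote the average over all subsets $J$. In any Hilbert seminorm,
$$\mathsf E\|V^J\|^2=\tfrac14\Big(\|V\|^2+\sum_j\|\zeta_j\|^2\Big),\qquad\mathsf E\sum_{i\notin J}\langle V^J,\zeta_i\rangle=\tfrac14\Big(\|V\|^2-\sum_j\|\zeta_j\|^2\Big).\tag{18}$$
By Jensen's inequality, (12) remains true if the functions $\varphi_i$ depend on $J$ and the exponent is averaged by $\mathsf E$. We call this the averaged form of (12).

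**Lemma A.2.** *There are $A_0$ and $c$, depending only on $L$, such that for $t\in\{-1,8\}$,*
$$\mathbb E_\nu\exp\big(t\,\mathrm{Rem}-A_0\|V\|_q^2\big)\le e^{cD}.$$
*In particular, $\mathbb E_\nu\mathrm{Rem}\ge-cD$.*

**Proof.** Let $g_i(\cdot)=\nabla G_i(\cdot,u_i(q)(\cdot))$. By (5),
$$\mathrm{Rem}=\sum_i\Big[G_i\big(x_i,u_i(q)(x_i)+V_i(x_i)\big)-G_i\big(x_i,u_i(q)(x_i)\big)-q_i\big(\langle g_i,V_i\rangle\big)\Big].$$
Taylor's theorem therefore gives
$$t\,\mathrm{Rem}\le\sum_i\Big[t\langle g_i,V_i\rangle(x_i)-t\,q_i\big(\langle g_i,V_i\rangle\big)+c\|V_i(x_i)\|^2\Big].$$
Because $K_{ii}=0$, we have $V_i=4\,\mathsf E[\mathbb 1(i\notin J)V_i^J]$. By Jensen's inequality, $\|V_i\|^2\le8\,\mathsf E[\mathbb 1(i\notin J)\|V_i^J\|^2]$ pointwise. Hence $t\,\mathrm{Rem}\le\mathsf E\sum_{i\notin J}\varphi_i(x_i)$, where
$$\varphi_i=4t\big(\langle g_i,V_i^J\rangle-q_i(\langle g_i,V_i^J\rangle)\big)+c\|V_i^J\|^2.$$
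These functions depend only on $x_J$ and are bounded by $c$. Therefore
$$\tfrac12\log q_i(e^{2\varphi_i})\le q_i(\varphi_i)+c\,q_i(\varphi_i^2)\le c\,q_i(\|V_i^J\|^2).$$
Summing over $i\notin J$ and using (18), the average of these terms is at most $A_0\|V\|_q^2+cD$. The averaged form of (12) proves the first claim. The second follows from the case $t=-1$, Jensen's inequality and (17). □

**Proof of Lemma 5.1.** For $s\in[0,1]$, let $\nu^s$ give the indicators the same joint law as $\nu$ does. Given the indicators, let the coordinates be independent with laws $(1-s)q_j(\cdot\mid d)+sq_j^*(\cdot\mid d)$. Then $\nu^s$ is a tilt at level $\ell$, with marginals $q^s=(1-s)q+sq^*$.

Write $\Delta=\Delta(\nu)$. The chain rule for relative entropy and the definition of $q^*$ give
$$\langle F'(q),q^*\rangle-\mathrm{KL}(\nu^1\|R)=\langle F'(q),q\rangle-\mathrm{KL}(\nu\|R)+\Delta.$$
The chain rule also shows that $\mathrm{KL}(\nu^s\|R)$ is convex in $s$. By Pinsker's inequality, $|q^s-q|^2\le2s^2\Delta$. Using (6), we obtain
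$$\Phi(\nu^s)\ge\Phi(\nu)+s\Delta-cs^2\Delta,\qquad\|u(q^s)-u(q)\|^2\le cs^2\Delta.$$

Next, note that
$$\tfrac13\|\Pi u(x)-z\|^2\le\|u(x)-u(q^s)\|^2+\|u(q^s)-u(q)\|^2+\|\Pi u(q)-z\|^2.$$
Lemma A.2, applied to $\nu^s$, gives $\mathbb E_{\nu^s}F(x)\ge F(q^s)-cD$. By Jensen's inequality under $\nu^s$ and by (17), the logarithm of the integral in the lemma is at least
$$\mathbb E_{\nu^s}\big(F(x)-\tfrac13\|\Pi u(x)-z\|^2\big)-\mathrm{KL}(\nu^s\|R)\ge\Phi(\nu)+(s-cs^2)\Delta-\|\Pi u(q)-z\|^2-cD.$$
Here $c$ depends only on $L$. Choose $s\in(0,1]$ with $cs\le1/2$, and set $\eta=s/2$. □

**Proof of Lemma 5.2.** Put $\Delta_i=\mathrm{KL}(q_i\|q_i^*)$ and $\Delta=\sum_i\Delta_i$. Since $|F_i'|\le c$, we have $q_i^*\le c\rho_i$. For any function $0\le h\le b$, the variational formula gives
$$q_i(h)\le4\eta\Delta_i+4\eta\log q_i^*(e^{h/(4\eta)})\le4\eta\Delta_i+c\,e^{b/(4\eta)}\rho_i(h).\tag{19}$$

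Apply (19) to $h=A_0\|V_i\|^2$. This gives $A_0\|V\|_q^2\le4\eta\Delta+8A\|V\|^2$ for some $A\ge1$ that depends only on $L$ and $\eta$. By Lemma A.2,
$$\mathbb E_\nu\exp\big(8\,\mathrm{Rem}-8A\|V\|^2\big)\le e^{cD+4\eta\Delta}.\tag{20}$$

Let $W=V-\Pi V$ and $W^J=V^J-\Pi V^J$. We claim that, for a suitable $\varepsilon$,
$$\mathbb E_\nu\exp\big(8A\|W\|^2\big)\le e^{cD+4\eta\Delta}.\tag{21}$$
For $i\notin J$, put $h_i=\langle W^J,\kappa_i(\cdot)\rangle$ and $\varphi_i=64A(h_i-q_i(h_i))$. By (18),
$$\mathsf E\sum_{i\notin J}\varphi_i(x_i)\ge16A\|W\|^2-cD.\tag{22}$$
Let $b_i=\sup|h_i|$. By (7), $\sum_ib_i^2\le c_1\|W^J\|^2$, where $c_1$ depends only on $L$. We distinguish two cases.

If $b_i>8c_1$, then
$$\tfrac12\log q_i(e^{2\varphi_i})\le128Ab_i\le16Ab_i^2/c_1.$$
These terms sum to at most $16A\|W^J\|^2$.

If $b_i\le8c_1$, then $\varphi_i$ is centered and bounded by a constant. By (19),
$$\tfrac12\log q_i(e^{2\varphi_i})\le c_2\,q_i(h_i^2)\le4\eta\Delta_i+c_3\,\rho_i(h_i^2).$$
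The constants $c_2$ and $c_3$ depend only on $L$ and $\eta$, and not on $\varepsilon$. By the definition of $\Pi$,
$$\sum_i\rho_i(h_i^2)\le\langle W^J,\Gamma W^J\rangle\le\varepsilon\|W^J\|^2.$$

Choose $\varepsilon=16A/c_3$. The two cases and (18) give
$$\mathsf E\sum_{i\notin J}\tfrac12\log q_i(e^{2\varphi_i})\le32A\,\mathsf E\|W^J\|^2+4\eta\Delta\le8A\|W\|^2+cD+4\eta\Delta.$$
Together with (22), the averaged form of (12) proves (21). Since $\|V\|^2-\|W\|^2=\|\Pi V\|^2$, the lemma follows from (20), (21) and the Cauchy-Schwarz inequality. □

**Proof of Theorem 5.3.** Each $\nu_{\ell,z}$ is equivalent to the restriction of $\mathbb P$ to $\{C_T=\ell\}$, and the strata partition $\xi_n$. Hence $Y_n$ is unbiased.

Fix a stratum. Let $\nu=\nu_{\ell,z}=\nu^{\ell,v}$ have marginals $q$. Put $\alpha=\Pi u(q)-z$ and $e=F_z'(q)-v$. The stopping rule and (16) give $\sum_j\|e_j\|_\infty^2\le c$.

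On $\{C_T=\ell\}$ we have $\log(d\nu/dR)=\mathrm{KL}(\nu\|R)+\langle v,x-q\rangle$. By (4),
$$\log\frac{d\mathbb P}{d\nu}=\Phi(\nu)+\mathrm{Rem}+2A\langle\alpha,V\rangle+\langle e,x-q\rangle.$$
If $z(x)=z$, then $\|\alpha+\Pi V\|^2=\|\Pi u(x)-z\|^2\le r_0/4$. Consequently,
$$2\langle\alpha,V\rangle\le r_0/4-\|\alpha\|^2-\|\Pi V\|^2.$$
Since $A\ge1$ and $r_0\le cD$, on the stratum we have
$$\log\frac{d\mathbb P}{d\nu}\le\Phi(\nu)-\|\alpha\|^2+cD+\big(\mathrm{Rem}-A\|\Pi V\|^2\big)+\langle e,x-q\rangle.$$
The Cauchy-Schwarz inequality, Lemma 5.2 and (13) now give
$$\mathbb E_\nu\Big[\Big(\frac{d\mathbb P}{d\nu}\Big)^2\mathbb 1(z(x)=z)\Big]\le\exp\big(2\Phi(\nu)+2\eta\Delta(\nu)-2\|\alpha\|^2+cD\big)=e^{cD}w_{\ell,z}^2.$$
Summing over the strata,
$$\mathbb E(Y_n^2)\le\sum_{\ell,z}\frac{w}{w_{\ell,z}}\,e^{cD}w_{\ell,z}^2=e^{cD}w^2.$$

For $t>0$ and $\zeta\in\mathbb R^{r_0}$, comparison with an integral in each coordinate gives
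$$\sum_{z\in\mathbb Z^{r_0}}e^{-t\|\zeta-z\|^2}\le\big(1+2/\sqrt t\big)^{r_0}.\tag{23}$$
Sum Lemma 5.1 over $z$ and over $\ell\ge m$, and use (23) with $t=1/3$. This yields $w\le e^{cD}y_n$, which proves (10).

The bound for $\mathbb E(Y_n\mid x)$ follows from Jensen's inequality. The last two statements follow from $y_n^2\le\mathbb E(Y_n^2)\le e^{cD}y_n^2$. □

**Proof of Corollary 5.4.** Put $h(X)=\mathbb P(\xi_n\mid X)\,d\mathbb P_X/d\mathbb Q_X$. By Theorem 5.3, our estimator has conditional mean $h(X)$ and conditional second moment at most $e^{cD}h(X)^2$. Every competing IS estimator also has conditional mean $h(X)$. Its second moment is therefore at least $\mathbb E_{\mathbb Q_X}h(X)^2$. □

**Proof of Theorem 6.1.** Let $\hat y=\int_{\xi_n}e^F\,d\hat R$. The $\hat R_j$ are independent with means $R_j$, so $\mathbb E\hat y=y_n$.

By Lemma 4.1, changing $x_j$ without changing $d(x_j)$ multiplies $e^F\mathbb 1(\xi_n)$ by a factor between $e^{-c}$ and $e^c$. The same is true of any function $h(x_j)$ obtained by integrating out the other coordinates. For such a function,
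$$\mathbb E\big[\hat R_j(h)^2\big]=R_j(h)^2+\frac1M\sum_dR_j(d)^2\,\mathrm{Var}_{R_j}(h\mid d)\le(1+c/M)R_j(h)^2.$$
Replacing the $\hat R_j$ by the $R_j$ one at a time gives $\mathbb E\hat y^2\le(1+c/M)^ny_n^2$.

The proof of Theorem 5.3 applies to $\hat R$ with the same constants. Given Step (1), each trial therefore has mean $\hat y$ and second moment at most $e^{cD}\hat y^2$. Thus $\bar Y_n$ is unbiased, and
$$\mathbb E(\bar Y_n^2)\le(1+e^{cD}/I)(1+c/M)^ny_n^2.$$
Taking $M=\lceil4cn/\delta^2\rceil$ and $I=\lceil4e^{cD}/\delta^2\rceil$ bounds the right side by $(1+\delta^2)y_n^2$.

It remains to count operations. Points of $\mathcal Z$ satisfy $\|z\|^2\le cn$. Using (23) with $t=D/n$,
$$|\mathcal Z|\le e^{cD}\big(1+2\sqrt{n/D}\big)^{r_0}\le(en/D)^{cD}.$$
These points can be listed one coordinate at a time, at polynomial cost per point.

After Step (1), each component has $2M$ possible outcomes. The coordinates of the vectors $\Pi\kappa_j(x_j)$ are obtained by diagonalizing a weighted Gram matrix of order $2nM$. Its entries, and the values of $F$ and $F'$, are polynomially long sums of function values and time integrals.

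The normalizing constant and the marginals of a tilt are given by elementary symmetric polynomials in the Bernoulli odds. The usual recursion computes these in polynomial time and also draws the indicators one at a time. Hence each pass of the loop, each weight and each trial has polynomial cost in $nM$, with an absolute exponent. There are at most $n|\mathcal Z|$ strata and $cn$ passes per stratum. □

**Proof of Theorem 7.1.** We encode a formula with $k$ clauses, and hence at most $3k$ variables, in a model. Choose an integer $b_0\ge1$ with $2^{b_0}\delta_0\ge100$. We then choose $B$ large, $D_0\ge4B$ large, and $c_*$ small, in that order.

*Sizes.* Put $\phi(n)=\bar D_n\log(en/\bar D_n)$. The function $s\log(en/s)$ is increasing in $s\le n$ and in $n$, and it is homogeneous of degree one. Therefore, for large $n$,
$$D_0\log(en/D_0)\le\phi(n)\le2\phi(n-1).$$
For large $k$, take the first $n$ in this range with $\phi(n)\ge Bk$. Then $\phi(n)\le2Bk$ and $n\le D_0e^{2Bk/D_0}$. Set
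$$b=\max\big(b_0,\lfloor\log_{16}(n/\bar D_n)\rfloor\big),\qquad s=b8^b,\qquad G=\lceil3k/b\rceil.$$
We have $s\le16^{b_0}n/\bar D_n$ and $\log(en/\bar D_n)\le7b$. It follows that $G\le21\bar D_n/B+1$. For large $B$ and $D_0$, we obtain $G\le\bar D_n$ and $3Gs\le m$. Also $b\le b_0+2Bk/D_0\le k$ for large $k$, so
$$G\log(s+1)\le3bG\le12k.$$

*Encoding.* Divide the variables into $G$ groups of size $b$, adding unused variables if necessary. Split $[1/4,3/4]$ into $2^b$ intervals of length $\theta=2^{-b-1}$, labeled by the assignments to a group. On each interval, place a rescaled copy of a fixed piecewise polynomial $C^2$ bump. The bump takes values in $[0,1]$, vanishes outside the interval, and equals $1$ on its middle half. Each middle half contains a multiple of $1/s$.

For $u\in[0,1]^G$ and a literal $l$ in group $g$, let $t_l(u)$ be the sum, evaluated at $u_g$, of the bumps whose labels make $l$ true. For each clause, put
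$$P(u)=\prod_{l\text{ in the clause}}(1-t_l(u)).$$
The first two derivatives of $\theta^2P$ are bounded by an absolute constant.

Let $H(t)=\log2+t\log t+(1-t)\log(1-t)$. Let $\tilde H$ equal $H$ on $[1/4,3/4]$. Outside this interval, let it equal the second-order Taylor polynomial of $H$ at the nearer endpoint. Then $\tilde H$ is $C^2$, and $0\le\tilde H\le H\le\log2$ on $[0,1]$.

*The model.* Take $T=1$. A component with the constant rate $-\log(1-e^h)$ has event probability $e^h$, so we specify components by $h$.

- Each group has $s$ components with $h=-1$, each marked by a fair coin. Let $u_g$ be the average of these coins.
- Each group has $s$ further components with $h=\tilde H(u_g)-1$.
- Each clause has $8^b$ components with $h=-1-\theta^2P(u)$.

This uses at most $3Gs\le m$ components. Add independent components with $h=-1$ until there are $m$, and call these $m$ components active. Give the other $n-m$ components $h=-4n$.

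Every rate depends on at most three averages $u_g$, so we may take $r=3$ and nonzero weights $a_{ij}=2/s$. The row sums are at most $6$, the column sums are at most $2(1+\Delta_0)$, and $\sum a_{ij}^2\le36G$. Nonconstant rates are bounded above and away from zero and have bounded first and second derivatives. Thus Assumption 2.1 holds with a fixed $L\ge6$, and $D\le\bar D_n$.

*The gap.* All active components have an event with probability
$$y'=e^{-m}\sum_u\prod_g\Big(\binom{s}{su_g}2^{-s}e^{s\tilde H(u_g)}\Big)\exp\Big(-\frac{2^b}{4}\sum_{\text{clauses}}P(u)\Big),$$
where $u$ ranges over $\{0,1/s,\dots,1\}^G$. The standard bounds on binomial coefficients show that each factor in the product over $g$ is at most $1$. It is at least $1/(s+1)$ if $u_g\in[1/4,3/4]$.

If the formula is satisfiable, choose each $u_g$ in the middle half of the interval prescribed by a satisfying assignment. Then every $P(u)$ vanishes, and $y'\ge e^{-m-12k}$.

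Suppose instead that every assignment violates at least $\delta_0k$ clauses. Decode any $u$ by the interval labels, arbitrarily where $u_g$ lies in the interior of no interval. Each violated clause has $P(u)=1$. Hence
$$y'\le e^{-m}(s+1)^Ge^{-25k}\le e^{-m-13k}.$$

Finally, $y'\le y_n\le y'+ne^{-4n}$, and $n\ge3Gs\ge13k$. Thus $y_n\ge e^{-m-12k}$ in the first case, and $y_n\le2e^{-m-13k}$ in the second. For large $k$, an approximation within a factor of $2$ separates the two cases.

The reduction takes time $n^{O(1)}=O(e^{O(Bk/D_0)})$, with absolute constants in the exponents. The assumed algorithm takes time $O(e^{2c_*Bk})$. For large $D_0$ and small $c_*$, the total is $O(2^{\gamma_0k})$, which contradicts Gap-ETH. □

**Proof of Proposition 8.1.** Condition on $X$ and the Brownian motions. The density of the event times, censored at $T$, at the point $(t_1,\dots,t_n)$ is
$$\prod_ip^i(t_i)^{\mathbb 1(t_i\le T)}\exp\Big(-\int_0^{t_i\wedge T}p^i(s)\,ds\Big).$$
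Here $p^i$ is evaluated before the event of component $i$, and (11) is solved with jumps at the fixed times $t_j$. The $i$th factor involves only $W^i$ and $X$. The factors can therefore be averaged separately over the Brownian motions.

The transform of the square-root diffusion (see Duffie, Pan & Singleton (2000)), applied between the fixed jump times, gives
$$\mathbb E\exp\Big(-\int_0^t\lambda^i_s\,ds\Big)=\exp\Big(-\lambda_0^iB_i(t)-\theta_i\bar\lambda_i\int_0^tB_i(s)\,ds-\sum_{j\ne i:\,t_j<t}a_{ij}B_i(t-t_j)\Big).$$
After multiplication by $\exp(-b_i\int_0^tX_s\,ds)$, this is the average of the $i$th factor for a component censored at $t$. Its negative derivative in $t$ is the average of the factor for an event at $t$. These are exactly the factors of the density of the stated model.

Differentiating the equation for $B_i$ gives $B_i'(t)=\exp(-\int_0^t(\theta_i+\sigma_i^2B_i)\,ds)$. Hence $0\le B_i(t)\le t$, and on $[0,T]$,
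$$\exp(-\theta_iT-\sigma_i^2T^2/2)\le B_i'\le1.$$
Thus $0\le k_{ij}\le a_{ij}$. On $\mathcal U_i=[0,L_0]$, the function $f_i$ is bounded below by a positive constant that depends only on $L_0$. Its first derivative is $1$ and its second derivative is $0$, so (2) holds. □
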